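# The Asymptotically Optimal Success Probability of Differentially Private Distributed Boolean Equation Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n\ge2$ nodes of a connected network holds one Boolean equation in $m$ variables, and the nodes seek a common solution. We work with the pure differential privacy of Qi, Li, Jing, Wang, Proutiere and Shi: an eavesdropper sees every message, adjacent equations differ by exchanging one solution for another, and the nodes share no secret randomness. For every fixed privacy level $\epsilon$ and as $m\to\infty$, we determine the best success probability that can be guaranteed on systems with at least $s$ solutions. Uniformly in $n$, $s$ and the network, it is $(1+o(1))\,\Gamma s/(\Gamma s+2^m-s)$, where $\Gamma\in(1,e^\epsilon)$ is given by a relative-entropy formula in $\epsilon$ and $m/n$. A solver in which each node randomizes its truth table once attains this value, and no amount of interaction improves it asymptotically. The nodes match a trusted curator when $n/m\to0$, and are reduced to blind guessing when $n/m\to\infty$. For random equations with a constant density of solutions and $n$ proportional to $m$, we also find the optimal average success probability.

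## 1 Introduction

When the constraints of a Boolean system belong to different owners, the messages used to solve the system may disclose them. Qi et al. [1] formulated differential privacy for this problem. They gave a solver based on noisy projection consensus and proved that a certain noise level makes it private. They studied its probability of returning a true solution by simulation.

We ask how large this probability can be for any private distributed algorithm, and how it depends on the number of nodes.

### 1.1 Boolean Equations under an Eavesdropper

Let $\mathcal X=\{0,1\}^m$ and $N=2^m$. Let $\mathrm G$ be a connected graph on the nodes $1,\dots,n$, with $n\ge2$. Node $i$ holds an equation $f_i(x)=\sigma_i$ with solution set $\mathcal S_i\subseteq\mathcal X$. The solutions of the system are the elements of $\bigcap_i\mathcal S_i$. An assignment outside $\mathcal S_i$ *violates* equation $i$.

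**Definition 1.** (Distributed Algorithm) The nodes have independent random seeds and exchange a finite or infinite sequence $\tau=(M_1,M_2,\dots)$ of messages, which may be real vectors. The message $M_t$ is sent by a prescribed node $\iota(t)$ to its neighbors. It is a measurable function of that node's set, seed and received messages. From the same data, each node $i$ finally returns an assignment $\hat x_i$. Randomness shared between nodes counts as a message.

Two sets *differ by a swap* if one is obtained from the other by replacing one element with a new one. Two systems are *adjacent* if one of the sets $\mathcal S_i$ changes by a swap and the others are unchanged.

**Definition 2.** (Differential Privacy [1]) An algorithm is $\epsilon$-*private* if, for every event $\mathcal E$, the values of $\mathbb P(\tau\in\mathcal E)$ on any two adjacent systems are within a factor $e^\epsilon$.

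In [1] the messages are the node states. For $1\le s\le N$, our object of study is

$$
\mathsf P^*(m,\mathrm G,s)=\sup_{\epsilon\text{-private algorithms}}\ \ \min_{|\bigcap_j\mathcal S_j|\ge s}\ \ \min_i\ \mathbb P\Big(\hat x_i\in\bigcap_j\mathcal S_j\Big).
$$

There is no restriction on computation, message length or number of rounds.

### 1.2 Contributions

Throughout, $\epsilon>0$ is fixed, $\gamma=e^\epsilon$ and $u=\gamma-1$. Write $D(a\|q)=a\ln\frac aq+(1-a)\ln\frac{1-a}{1-q}$, and define the *gain*

$$
\Gamma(r)=\sup\Big\{\frac{1+uq}{1+ua}:\ 0<q<1,\ \ 0\le a\le q,\ \ D(a\|q)\le r\Big\}.\tag{1}
$$

Our main result, Theorem 2, is that as $m\to\infty$, uniformly in $n$, $\mathrm G$ and $s$,

$$
\mathsf P^*(m,\mathrm G,s)=(1+o(1))\,\frac{\Gamma s}{\Gamma s+N-s},\qquad \Gamma=\Gamma\Big(\frac{m\ln2}{n}\Big).
$$

A blind guess corresponds to $\Gamma=1$, and a trusted curator to $\Gamma=e^\epsilon$. The formula therefore gives the exact asymptotic price of distributing the computation. Its proof has three ingredients:

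(i) a solver that releases one randomized truth table per node (Theorem 1);

(ii) a bound, valid under arbitrary interaction, on how promising any assignment can look after the transcript is seen (Theorem 4);

(iii) a family of hard systems in which almost every non-solution violates exactly one equation.

The second ingredient is the main technical step. It also settles an average case. If every assignment violates every equation independently with probability $\nu/n$, with $\nu$ fixed and $n$ proportional to $m$, the optimal success probability tends to $e^{-\nu/\Gamma}$ (Theorem 3).

### 1.3 Related Work

The closest earlier result is that of Kairouz, Oh and Viswanath [2]. They proved that randomized response is optimal among interactive protocols when each party holds one bit, and noted that exact optimality is unlikely to persist for several bits. Here a node holds $2^m$ bits. One can apply their theorem to a single assignment with all others fixed, but this loses the constant. It allows a likelihood ratio of variance $4\sinh^2(\epsilon/2)$ per node, whereas the variance that governs (1) for small $r$ is $\sinh^2(\epsilon/2)$.

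McGregor et al. [3] proved lower bounds for two parties with long inputs, for estimation problems such as Hamming distance. Dharangutte et al. [4] bound the advantage of private algorithms over a random assignment for Max-CSPs. They assume a trusted curator and protect one constraint. We know of no earlier result that determines the success probability in the model of [1].

Several of our tools are borrowed. The randomizer in our solver is asymmetric randomized response, as in the unary encoding of Wang et al. [5]. The same binary channels are extremal for the bounded-range mechanisms of Dong, Durfee and Rogers [6], where adaptivity does change the optimal composition bound. Their range is taken over outputs for a fixed pair of inputs, and ours over inputs for a fixed transcript. Revealing a few random coordinates to remove correlations is the pinning method of Montanari [7] and of Raghavendra and Tan [8]. Charging selection bias to the entropy of the selected index follows Russo and Zou [9].

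### 1.4 Paper Organization

Section 2 collects facts about the gain, transcripts and pinning. Section 3 presents the solver, and Section 4 the matching limits. Section 5 concludes. The theorems are proved in the appendices.

## 2 Preliminaries

### 2.1 The Gain Function

For $1/\gamma<\lambda\le1$, let

$$
J(\lambda)=\inf\{D(a\|q):\ 0<q<1,\ 0\le a\le q,\ 1+ua=\lambda(1+uq)\}.
$$

**Lemma 1.**

(i) *$J$ is a convex, continuous, decreasing bijection from $(1/\gamma,1]$ onto $[0,\infty)$, and $\Gamma(r)=1/J^{-1}(r)$. Thus $\Gamma$ increases continuously from $1$ to $\gamma$.*

(ii) *For every $r$, $\ \ln\Gamma(r)-1+1/\Gamma(r)\le r\sinh^2(\epsilon/2)$. As $r\to0$, $\ \Gamma(r)-1\sim\sinh(\epsilon/2)\sqrt{2r}$.*

(iii) *For each $\lambda_0\in(1/\gamma,1)$ there is $\theta>0$ with the following property. For $b\in[1/\gamma,1]$, let $\psi_b$ be the affine function that agrees with $e^{-\theta z}$ at $z=b$ and $z=\gamma b$. Then $\ln\psi_b(1)\le-J(\lambda_0)-\theta\lambda_0$.*

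*Proof.* (i) Put $b=1/(1+uq)$ and $\lambda=b(1+ua)$. The admissible pairs $(\lambda,b)$ form the convex set $\{1/\gamma<b\le\lambda\le1,\ b<1\}$. Substituting $z=b(1+ut)$ in $D(a\|q)=\int_a^q\frac{t-a}{t(1-t)}\,dt$ gives

$$
D(a\|q)=\int_\lambda^1\frac{z-\lambda}{(z-b)(\gamma b-z)}\,dz.\tag{2}
$$

Set $y=1-\lambda$ and $z=1-y(1-\xi)$. Since $\gamma(z-b)+(\gamma b-z)=uz$, this becomes

$$
D(a\|q)=\frac1u\int_0^1\xi\,\Big(\frac{y}{\sqrt z}\Big)^2\Big(\frac1{z-b}+\frac{\gamma}{\gamma b-z}\Big)d\xi .
$$

The function $y/\sqrt z$ has nonnegative Taylor coefficients in $y$, so it is nonnegative and convex. The square of such a function divided by a positive affine function is convex. Hence $D$ is jointly convex in $(\lambda,b)$, and $J$ is convex.

Clearly $J(1)=0$, and Pinsker's inequality gives $J(\lambda)\ge2(1-\lambda)^2/u^2$. As $\lambda\downarrow1/\gamma$, the constraint forces $a\to0$ and $q\to1$, so $J(\lambda)\to\infty$. Together with convexity, these facts give (i).

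(ii) The inequality of arithmetic and geometric means gives $(z-b)(\gamma b-z)\le u^2z^2/(4\gamma)=z^2\sinh^2(\epsilon/2)$. Inserting this in (2) proves the first claim. Equality holds at $z=1$ for $b=(1+\gamma)/(2\gamma)$, which gives the second.

(iii) Let $-\theta$ be a subgradient of $J$ at $\lambda_0$. By continuity we may assume $b=1/(1+uq)$ with $0<q<1$. Then $\psi_b(1)=(1-q)e^{-\theta b}+qe^{-\theta\gamma b}$. Put $a=qe^{-\theta\gamma b}/\psi_b(1)\le q$ and $\lambda=b(1+ua)$. Direct substitution gives

$$
-\ln\psi_b(1)=D(a\|q)+\theta\lambda\ge J(\lambda)+\theta\lambda\ge J(\lambda_0)+\theta\lambda_0.\qquad\square
$$

### 2.2 Transcripts and Padding

For the impossibility results we let every node hear every message, and call such an algorithm a *protocol*. This enlarges the class of algorithms and makes $\mathrm G$ irrelevant.

Write $\tau_t=(M_1,\dots,M_t)$. Given the inputs and $\tau_{t-1}$, the seeds remain independent, so the law of $M_t$ depends only on $\tau_{t-1}$ and the input of its sender. Take the density of this law with respect to its average over the finitely many inputs, and group the factors by sender. This gives the standard product form [2, 3]: a finite transcript has density

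$$
\prod_{i=1}^n g_i(\tau,\text{input of node }i)\tag{3}
$$

with respect to a measure that does not depend on the inputs. We use two consequences.

- Independent inputs remain independent given $\tau_t$, and $M_t$ changes the conditional law of its sender's input only.
- If the protocol is $\epsilon$-private, then outside a set of transcripts that is null for every input, $g_i(\tau,\mathcal S)\le\gamma g_i(\tau,\mathcal S')$ whenever $\mathcal S$ and $\mathcal S'$ differ by a swap.

We shall always fix the equation of node $n$ and study its output $\hat x$. By martingale convergence, $\hat x$ agrees with a function of that node's seed and a finite prefix of $\tau$, up to an error probability that is arbitrarily small on all of the finitely many systems. We may therefore assume that $\tau$ is finite. We also append $\hat x$ to $\tau$ as a last message, which alters only $g_n$.

Definition 2 does not compare sets of different sizes. Padding lets us do so.

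**Definition 3.** A protocol with inputs $A_i\subseteq\mathcal X$ has the *range property* if, for all $i$, $\tau$ and $A$, the numbers $g_i(\tau,A)$ and $g_i(\tau,A\cup\{x\})$, $x\in\mathcal X$, are positive and pairwise within a factor $\gamma$.

Fix an ordering of $\mathcal X$ and an integer $0\le K\le N$, and let $\Pi$ consist of the first $K$ assignments. For $A\subseteq\mathcal X$, list the elements of $A$ in order, followed by the remaining assignments in order. The *padding map* sends $A$ to the set $\phi(A)$ of the first $K$ entries of this list. Then

$$
\phi(A)\subseteq A\cup\Pi,\qquad\text{and}\qquad A\subseteq\phi(A)\ \text{ if }|A|\le K.\tag{4}
$$

**Lemma 2.** *Run an $\epsilon$-private protocol with $\mathcal S_i=\mathcal X\setminus\phi_i(A_i)$ for $i<n$, where the $\phi_i$ are padding maps. Let node $n$ ignore $A_n$ and use a fixed equation. The resulting protocol has the range property.*

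*Proof.* The case $K=0$ is trivial. Otherwise, passing from $A$ to $A\cup\{x\}$ only moves $x$ toward the front of the list. So all the $K$-sets $\phi_i(A)$ and $\phi_i(A\cup\{x\})$ contain the first $K-1$ entries of the list for $A$. Any two of them are thus equal or differ by a swap. It also follows that $g_i(\tau,\cdot)$ is either positive or identically zero, and transcripts of the second kind can be discarded. $\square$

### 2.3 Pinning

We write $H$ for entropy and $I$ for mutual information, in nats. The next lemma is the chain-rule argument behind [7, 8].

**Lemma 3.** *Let $Z$ be a random subset of $\mathcal X$, let $M,C$ be random variables, and let $1\le h\le N$. Independently of $(Z,M,C)$, choose a size uniformly in $\{0,\dots,h-1\}$ and a uniform subset $R\subseteq\mathcal X$ of that size. Then*

$$
\sum_{x\in\mathcal X}I\big(\mathbf 1_{x\in Z};M\mid C,R,Z\cap R\big)\le\frac Nh\,I(Z;M\mid C).
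$$

*Proof.* Reveal the indicators $\mathbf 1_{x\in Z}$ in a uniformly random order. The first $h$ terms of the chain rule sum to at most $I(Z;M\mid C)$. Their average equals the expected value, for a uniform $x\notin R$, of the summand on the left. The summands with $x\in R$ vanish. $\square$

## 3 A Private Solver with One Release per Node

In the following algorithm each node objects to assignments at random. Its odds of objecting are $\gamma$ times larger when the assignment violates its equation.

**Algorithm 1** (FewestObjections). *Parameter:* $q\in(0,1)$. Put $q'=\gamma q/(1+uq)$.

1. Node $i$ forms a set $Y_i$ by including each $x$ independently, with probability $q$ if $x\in\mathcal S_i$ and $q'$ otherwise.
2. The sets $Y_i$ are relayed over $\mathrm G$ to node 1, which computes $C_x=|\{i:x\in Y_i\}|$.
3. Node 1 chooses a minimizer of $C_x$ uniformly at random. This assignment is relayed to all nodes, and they return it.

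Define $\lambda_q(c)=(1+uc/n)/(1+uq)$.

**Theorem 1.** *Algorithm 1 is $\epsilon$-private. On a system with at least $s$ solutions, it returns a solution with probability at least $s/N$. For every integer $0\le c\le n$, this probability is also at least*

$$
\Big(1-\exp\big(-\gamma^{-1}N\,\mathbb P(\mathrm{Bin}(n,q)\le c)\big)\Big)\,\frac{s}{s+(N-s)\lambda_q(c)}.\tag{5}
$$

This explains (1). Among $N$ assignments, the smallest count is about $an$, where $nD(a\|q)=\ln N$. At that count, the likelihood ratio of no violation to one violation is $(1+uq)/(1+ua)$.

## 4 Limits of Private Solvers

### 4.1 A Trusted Curator

We start with an elementary benchmark.

**Lemma 4.** *For all $m,\mathrm G,s$, there holds $\mathsf P^*(m,\mathrm G,s)\le\gamma s/(\gamma s+N-s)$.*

*Proof.* Assume $s<N$. Let $\mathcal S_1$ be a uniform $s$-set and let $\mathcal S_i=\mathcal X$ for $i>1$. A uniform $s$-set containing $x$ and one avoiding $x$ can be coupled to differ by a swap. Hence $\mathbb P(\hat x=x\mid x\in\mathcal S_1)\le\gamma\,\mathbb P(\hat x=x\mid x\notin\mathcal S_1)$. Summing over $x$ shows that the success probability $P$ satisfies $P/s\le\gamma(1-P)/(N-s)$. $\square$

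A curator who sees all equations and publishes only the output attains this bound by the exponential mechanism [10], with weight $\gamma$ on solutions and $1$ elsewhere.

**Remark 1.** Lemma 4 already determines the worst-case accuracy of Algorithm 5 of [1] at its certified noise level. That algorithm projects a vector $y\in[-1,1]^N$ by adding $(1-y(\mathcal S_i))/|\mathcal S_i|$ on $\mathcal S_i$ and $-y(\mathcal S_i^c)/|\mathcal S_i^c|$ on the complement, where $y(A)=\sum_{x\in A}y_x$. A swap changes the result by at most $10$ in $\ell_1$ norm: at most $2$ on each unchanged part and $3$ at each swapped coordinate.

For $T$ noisy updates in total, Theorem 5 of [1] prescribes a Laplace parameter of at least $6\cdot2^{3m/2}T/\epsilon$, which its proof uses as the scale. The algorithm is then $(2^{1-3m/2}\epsilon)$-private. Its worst-case success probability is therefore at most $(1+O(2^{-3m/2}))s/N$.

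### 4.2 The Optimal Success Probability

**Theorem 2.** *Fix $\epsilon>0$. As $m\to\infty$, uniformly over $n\ge2$, connected graphs $\mathrm G$ on $n$ nodes, and $1\le s\le N$,*

$$
\mathsf P^*(m,\mathrm G,s)=(1+o(1))\,\frac{\Gamma s}{\Gamma s+N-s},\qquad\Gamma=\Gamma\Big(\frac{m\ln2}{n}\Big).\tag{6}
$$

*Algorithm 1, with a suitable $q$, attains this value.*

Suppose that $s/N$ stays bounded away from $1$. Then the nodes match the curator up to a factor $1+o(1)$ if and only if $n/m\to0$. Their optimum is within a factor $1+o(1)$ of a blind guess if and only if $n/m\to\infty$. By Lemma 1(ii), a gain of $\Gamma_0>1$ in (6) requires

$$
\sinh^2(\epsilon/2)\ge\frac{n}{m\ln2}\Big(\ln\Gamma_0-1+\frac1{\Gamma_0}\Big),
$$

whereas the curator needs only $\epsilon=\ln\Gamma_0$.

**Example 1.** Let $\epsilon=1$ and $s=N/2$. The curator succeeds with probability about $0.731$. For $n=m$, the limit of $\mathsf P^*$ lies between $0.65$ and $0.67$. For $n=100m$, it lies between $0.515$ and $0.516$. The lower estimates use $(a,q)=(0,0.5)$ and $(0.248,0.3)$ in (1), and the upper ones use Lemma 1(ii).

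### 4.3 Random Equations

The same gain governs an average case, through a different formula.

**Theorem 3.** *Fix $\epsilon,\nu>0$, and let $m\to\infty$ with $(m\ln2)/n\to r\in(0,\infty)$. Let each assignment violate each equation independently with probability $\nu/n$. The supremum, over $\epsilon$-private algorithms, of the probability that a given node returns a solution tends to $e^{-\nu/\Gamma(r)}$. Algorithm 1, with a suitable $q$, attains this limit.*

A blind guess succeeds with limiting probability $e^{-\nu}$ here.

### 4.4 A Posterior Bound for Interactive Protocols

The converse parts of Theorems 2 and 3 come from the following result. A *$p$-random set* contains each assignment independently with probability $p$.

**Theorem 4.** *Fix $r>0$ and $\lambda<1/\Gamma(r)$. Let $\ln N\le rn$ and $n^{-2}\le p<1$. Run a finite protocol with the range property on independent $p$-random sets $Z_1,\dots,Z_n$, and put*

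$$
\Lambda_x=\frac1{np}\sum_{i=1}^n\mathbb P(x\in Z_i\mid\tau).
$$

*Then $\mathbb P(\min_x\Lambda_x\le\lambda)=O(n^{-1/2})$, with a constant depending only on $\epsilon,r,\lambda$.*

The range property places all the ratios $\mathbb P(x\in Z_i\mid\tau)/p$ of node $i$ in one window $[b_i,\gamma b_i]$. If the windows were fixed in advance, a Chernoff bound would prove the theorem. But they are determined only by the final transcript, and interaction can steer them. For instance, randomized response on one chosen assignment uses almost all of $[1/\gamma,\gamma]$ when $p$ is small.

We therefore reveal the approximate final windows at the start of the analysis. This destroys the independence of the nodes. However, the windows carry only $O(n\ln n)$ nats, and pinning shows that the resulting error is small when averaged over many assignments. It follows that only polynomially many assignments can beat the bound. A stopping-time argument then shows that one such assignment would bring more than that number with it.

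## 5 Conclusions

For fixed $\epsilon$, we have found the leading term of the best success probability of a private distributed Boolean equation solver. It depends on the network only through the number of equations per variable, and one release per node attains it.

The impossibility results concern pure privacy, a fully observed transcript, and arbitrary truth tables. They do not cover approximate privacy, secret keys, or promises that the equations have short formulas. The rate at which the advantage over guessing vanishes when $n/m\to\infty$ is hidden in the error term of (6) and remains open.

## Appendices

### A. Proof of Theorem 1

We have $q'/q=\gamma/(1+uq)$ and $(1-q')/(1-q)=1/(1+uq)$. Hence

$$
\mathbb P(Y_i=Y)=q^{|Y|}(1-q)^{N-|Y|}\,(1+uq)^{-(N-|\mathcal S_i|)}\,\gamma^{|Y\setminus\mathcal S_i|}.
$$

A swap preserves $|\mathcal S_i|$ and changes $|Y\setminus\mathcal S_i|$ by at most one. Every message is computed from the $Y_i$ and independent randomness, so the algorithm is $\epsilon$-private.

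Both accuracy bounds increase with $s$, so assume that there are exactly $s$ solutions. Give $x$ the score $C_x$ plus an independent uniform number in $[0,1)$. The output is distributed as the minimizer of these independent scores.

Let $f_0$ and $f_1$ be the score densities of an assignment with zero and one violation, and let $F_0\le F_1$ be their upper tails. Stochastically lowering the score of a non-solution can only lower the success probability. Lowering all these scores to the law $f_0$ gives the bound $s/N$. For (5), we lower them to the law $f_1$.

For $\lfloor z\rfloor=j$, conditioning on the violated node's objection gives

$$
\frac{f_1(z)}{f_0(z)}=\frac jn\cdot\frac{q'}q+\frac{n-j}n\cdot\frac{1-q'}{1-q}=\lambda_q(j)\ge\frac1\gamma .
$$

So the smallest score is below $c+1$ with probability at least the first factor in (5). Given that it equals $z<c+1$, the odds that it belongs to a non-solution are

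$$
\frac{(N-s)f_1(z)/F_1(z)}{s\,f_0(z)/F_0(z)}\le\frac{N-s}{s}\,\lambda_q(c).
$$

This proves (5). $\square$

### B. Proof of Theorem 4

We may assume that $\lambda>1/\gamma$ and that $n$ is large. Choose $\eta>0$ with $\lambda_0:=\lambda+4\eta<1/\Gamma(r)$. Then $\lambda_0<1$ and $J(\lambda_0)>r$. Take $\theta$ and $\psi_b$ from Lemma 1(iii). Let $T$ be the number of messages. Implied constants depend only on $\epsilon,r,\lambda$, and in particular not on $T$.

**Step 1: the windows.** Define

$$
\rho_{i,x}=\frac{g_i(\tau,Z_i\cup\{x\})}{g_i(\tau,Z_i)},\qquad\beta_i=\min\{1,\min_x\rho_{i,x}\}.
$$

The range property gives $1/\gamma\le\beta_i\le1$ and $\beta_i\le\rho_{i,x}\le\gamma\beta_i$.

We introduce side information that the protocol does not see. A *batch* consists, for each $i$, of a set $R$ drawn as in Lemma 3 with $h=\lceil N/n^5\rceil$, together with $Z_i\cap R$. All the sets $R$ are independent of each other and of $(Z_1,\dots,Z_n,\tau)$. Let $W^j$ be the record of the first $j$ batches.

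Each $\mathbb E[\beta_i\mid\tau,W^j]$ is a martingale in $j$ with values in $[0,1]$. By orthogonality of increments, some $j<n^3$ satisfies

$$
\sum_i\mathbb E\big(\mathbb E[\beta_i\mid\tau,W^{j+1}]-\mathbb E[\beta_i\mid\tau,W^j]\big)^2\le n^{-2}.
$$

Fix this $j$. Put $W=W^{j+1}$ and $b_i=\mathbb E[\beta_i\mid\tau,W]$. Let $B_i$ be $\mathbb E[\beta_i\mid\tau,W^j]$ rounded up to a multiple of $1/n$, and let $B=(B_1,\dots,B_n)$. Thus $B$ is a function of $(\tau,W^j)$, and

$$
B_i\in[1/\gamma,1],\qquad H(B)\le n\ln n,\qquad\mathbb E(b_i-B_i)^2\le4n^{-2}.\tag{7}
$$

Call $x$ *free* if it lies in none of the sets $R$ recorded in $W$. A given $x$ is free with probability at least $1-n\cdot n^3\cdot n^{-5}=1-1/n$, independently of $\tau$. Define

$$
L_{i,x}=\mathbb E[\rho_{i,x}\mid\tau,W]\in[b_i,\gamma b_i],\qquad\bar L_x=\frac1n\sum_iL_{i,x}.
$$

Let $\mathbb E_0$ denote expectation over the prior law of $Z_i$ given $W$, with $\tau$ held fixed. By (3) and Bayes' rule, for free $x$,

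$$
\mathbb P(x\in Z_i\mid\tau,W)=p\,\frac{\mathbb E_0\,g_i(\tau,Z_i\cup\{x\})}{\mathbb E_0\,g_i(\tau,Z_i)}=pL_{i,x}.\tag{8}
$$

The same computation without $W$ gives $\mathbb P(x\in Z_i\mid\tau)=p\,\mathbb E[\rho_{i,x}\mid\tau]$. Therefore, for every $x$,

$$
\Lambda_x=\mathbb E[\bar L_x\mid\tau].\tag{9}
$$

**Step 2: the cost of revealing the windows.** Let $\mathcal F_t=\sigma(W,B,\tau_t)$, so that $\mathcal F_T=\sigma(W,\tau)$. For a random variable $X$, write $X(t)=\mathbb E[X\mid\mathcal F_t]$ and $\Delta_tX=X(t)-X(t-1)$. We claim that for every $i$,

$$
\mathbb E\sum_{x\text{ free}}\Big[(L_{i,x}(0)-1)^2+\sum_{t:\,\iota(t)\ne i}(\Delta_tL_{i,x})^2\Big]\le n^{11}.\tag{10}
$$

Let $R$ be the set drawn for node $i$ in the last batch, and write $W=(V,R,Z_i\cap R)$. Then $R$ is independent of $(Z_i,\tau,V,B)$.

For free $x$, we have $\mathbb P(x\in Z_i\mid W)=p$, and (8) gives $\mathbb P(x\in Z_i\mid\mathcal F_t)=pL_{i,x}(t)$. By Pinsker's inequality, the left side of (10) is at most

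$$
\frac1{2p^2}\sum_x\Big[I(\mathbf 1_{x\in Z_i};B\mid W)+\sum_{t:\,\iota(t)\ne i}I(\mathbf 1_{x\in Z_i};M_t\mid W,B,\tau_{t-1})\Big].
$$

By Lemma 3, this is at most

$$
\frac{n^9}2\Big[I(Z_i;B\mid V)+\sum_{t:\,\iota(t)\ne i}I(Z_i;M_t\mid V,B,\tau_{t-1})\Big].\tag{11}
$$

The inputs are independent given $V$. So $I(Z_i;M_t\mid V,\tau_{t-1})=0$ when $\iota(t)\ne i$, and for these $t$,

$$
I(Z_i;M_t\mid V,B,\tau_{t-1})\le I(Z_i,B;M_t\mid V,\tau_{t-1})=I(B;M_t\mid V,Z_i,\tau_{t-1}).
$$

By the chain rule, the right sides sum to at most $H(B\mid V,Z_i)$. The bracket in (11) is thus at most $H(B\mid V)\le n\ln n$. This proves (10).

**Step 3: few assignments beat the bound.** Let $k=n^{13}$. Let $\mathcal E$ be the event that at least $k$ free assignments have $\bar L_x\le\lambda_0$. We show that

$$
\mathbb P(\mathcal E)=O(n^{-1/2}).\tag{12}
$$

On $\mathcal E$, set $w_x=1/k$ for the first $k$ such assignments in a fixed order. Set $w_x=0$ in all other cases. Then $w_x(t)\le1/k$, $\sum_xw_x(t)\le1$, and $w_x(t)=0$ unless $x$ is free. Define

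$$
d_i=2\theta\gamma|b_i-B_i|,\qquad\Psi_{i,x}=\psi_{B_i}(L_{i,x})+d_i .
$$

On $[B_i,\gamma B_i]$, convexity gives $\psi_{B_i}(z)\ge e^{-\theta z}$. Both functions are $\theta$-Lipschitz on $[0,\infty)$, and $L_{i,x}$ is within $\gamma|b_i-B_i|$ of that interval. Hence

$$
\Psi_{i,x}\ge e^{-\theta L_{i,x}}\ge e^{-\theta\gamma}.\tag{13}
$$

Since $B$ is $\mathcal F_0$-measurable, $\Psi_{i,x}(t)=\psi_{B_i}(L_{i,x}(t))+d_i(t)$. By (7), $\mathbb Ed_i^2=O(n^{-2})$.

Consider $Q=\mathbb E\sum_{x,i}w_x\ln\Psi_{i,x}$. By (13),

$$
Q\ge-\theta n\lambda_0\,\mathbb P(\mathcal E).\tag{14}
$$

For an upper bound, we telescope in time:

$$
Q=\mathbb E\sum_{x,i}w_x(0)\ln\Psi_{i,x}(0)+\mathbb E\sum_{x,i,t}w_x(t)\ln\frac{\Psi_{i,x}(t)}{\Psi_{i,x}(t-1)}.
$$

We bound three groups of terms.

*(a) The initial terms.* Since $\psi_{B_i}(1)\ge e^{-\theta}$,

$$
\ln\Psi_{i,x}(0)\le\ln\psi_{B_i}(1)+e^\theta\big(\theta|L_{i,x}(0)-1|+d_i(0)\big).
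$$

By Cauchy–Schwarz and (10), $\mathbb E\sum_xw_x(0)|L_{i,x}(0)-1|\le(n^{11}/k)^{1/2}=1/n$. By Lemma 1(iii), the initial terms therefore sum to at most

$$
-n\big(J(\lambda_0)+\theta\lambda_0\big)\mathbb P(\mathcal E)+O(1).
$$

*(b) The terms with $i=\iota(t)$.* Apply the inequality $a\ln y\le a\ln(a/a')+a'y-a$ with $a=w_x(t)$, $a'=w_x(t-1)$ and $y=\Psi_{i,x}(t)/\Psi_{i,x}(t-1)$. Here $0\ln0=0$, and $a=0$ almost surely when $a'=0$. The martingale property gives $\mathbb E[a'y-a]=0$. These terms thus sum to at most

$$
\mathcal H:=\mathbb E\sum_{x,t}w_x(t)\ln\frac{w_x(t)}{w_x(t-1)}=\mathbb E\sum_x\big[w_x\ln w_x-w_x(0)\ln w_x(0)\big].
$$

We have $w_x\ln w_x\le0$. With $\omega=\sum_xw_x(0)$, concavity gives $-\sum_xw_x(0)\ln w_x(0)\le\omega\ln(N/\omega)$. Since $\mathbb E\omega=\mathbb P(\mathcal E)$,

$$
\mathcal H\le rn\,\mathbb P(\mathcal E)+1.
$$

*(c) The terms with $i\ne\iota(t)$.* Fix $i$ and put $\xi_{x,t}=\Delta_t\Psi_{i,x}/\Psi_{i,x}(t-1)$. This has mean zero given $\mathcal F_{t-1}$, so

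$$
\mathbb E\,w_x(t)\ln(1+\xi_{x,t})\le\mathbb E\,(\Delta_tw_x)\,\xi_{x,t}.
$$

Sum over $x$ and over the $t$ with $\iota(t)\ne i$. By Cauchy–Schwarz, the result is at most

$$
\Big(\mathbb E\sum\big(\sqrt{w_x(t)}-\sqrt{w_x(t-1)}\big)^2\Big)^{1/2}\Big(2\,\mathbb E\sum\big(w_x(t)+w_x(t-1)\big)\xi_{x,t}^2\Big)^{1/2}.
$$

The first expectation is at most $\mathcal H=O(n)$, because $(\sqrt a-\sqrt{a'})^2\le a\ln(a/a')-a+a'$.

For the second, (13) gives $\xi_{x,t}^2=O\big((\Delta_tL_{i,x})^2+(\Delta_td_i)^2\big)$. On the first part we use $w_x(\cdot)\le1/k$ and (10). On the second part we use $\sum_xw_x(\cdot)\le1$ and $\sum_t\mathbb E(\Delta_td_i)^2\le\mathbb Ed_i^2$. The second expectation is then $O(n^{11}/k+n^{-2})=O(n^{-2})$. Each $i$ contributes $O(n^{-1/2})$, so group (c) contributes $O(\sqrt n)$.

Comparing the sum of the three bounds with (14) yields $n(J(\lambda_0)-r)\,\mathbb P(\mathcal E)=O(\sqrt n)$. This proves (12).

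**Step 4: from few to none.** We now drop $B$ from the filtration. Let $\mathcal G_t=\sigma(W,\tau_t)$, let $\ell_{i,x}(t)=\mathbb E[L_{i,x}\mid\mathcal G_t]\in[0,\gamma]$, and let $\bar\ell_x(t)$ be its average over $i$.

For free $x$, (8) gives $\ell_{i,x}(t)=\mathbb P(x\in Z_i\mid\mathcal G_t)/p$. This starts at $1$. It changes only when $\iota(t)=i$, since the inputs are independent given $W$.

For real $\alpha$, let $\chi$ be the chord of $e^{\alpha z}$ over $[0,\gamma]$. The product $\prod_i\chi(\ell_{i,x}(t))$ is a martingale, because only one factor moves at each step. Hoeffding's lemma gives

$$
\mathbb E\big[e^{\alpha n\bar L_x}\mid\mathcal G_t\big]\le\prod_i\chi(\ell_{i,x}(t))\le e^{\alpha n\bar\ell_x(t)+n\alpha^2\gamma^2/8}.
$$

Consequently, for free $x$,

$$
\mathbb P\big(|\bar L_x-\bar\ell_x(t)|>\eta\mid\mathcal G_t\big)\le2e^{-2n\eta^2/\gamma^2}.\tag{15}
$$

Say that a free $x$ *crosses* at the first time $t$ with $\bar\ell_x(t)\le\lambda+3\eta$. Steps have size at most $\gamma/n<\eta$, so at that time $\bar\ell_x(t)>\lambda+2\eta$.

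Rank the assignments that cross by their crossing times, breaking ties in a fixed order. The event that $x$ crosses at time $t$ with a given rank belongs to $\mathcal G_t$. By (15), outside an event of probability $2ke^{-2n\eta^2/\gamma^2}$, every assignment of rank at most $k$ satisfies

$$
\lambda+\eta<\bar L_x\le\lambda_0 .
$$

Suppose this holds and some free $x$ has $\bar L_x\le\lambda+\eta$. Then $x$ crosses, and its rank exceeds $k$. So the ranks $1,\dots,k$ are all occupied, and $\mathcal E$ occurs. By (12),

$$
\mathbb P\big(\text{some free }x\text{ has }\bar L_x\le\lambda+\eta\big)=O(n^{-1/2}).\tag{16}
$$

**Step 5: removing the side information.** Let $x^*$ be the first minimizer of $\Lambda_x$. It is a function of $\tau$, so it is free with probability at least $1-1/n$. By (16), $\mathbb P(\bar L_{x^*}\le\lambda+\eta)=O(n^{-1/2})$.

On the event $\Lambda_{x^*}\le\lambda$, (9) and Markov's inequality give $\mathbb P(\bar L_{x^*}\le\lambda+\eta\mid\tau)\ge\eta/(\lambda+\eta)$. Hence $\mathbb P(\Lambda_{x^*}\le\lambda)=O(n^{-1/2})$. $\square$

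### C. Proof of Theorem 2

To prove uniformity, it suffices to consider sequences along which $m\to\infty$, $(\ln N)/n\to r\in[0,\infty]$ and $s/N\to\delta\in[0,1]$. Set $\Gamma(\infty)=\gamma$. Multiplying $\Gamma$ by a factor changes $\Gamma s/(\Gamma s+N-s)$ by at most that factor, so we may use $\Gamma=\Gamma(r)$ in (6).

**Achievability.** If $r=0$, use the bound $s/N$ of Theorem 1.

If $r=\infty$, use (5) with $c=0$ and a fixed $q$. Then $N(1-q)^n\to\infty$, and $1/\lambda_q(0)=1+uq$ can be made arbitrarily close to $\gamma$.

If $0<r<\infty$, fix $a\le q$ with $D(a\|q)<r$ and take $c=\lfloor an\rfloor$. By Stirling's formula,

$$
N\,\mathbb P(\mathrm{Bin}(n,q)\le c)\ge e^{n(r-D(a\|q)-o(1))}\to\infty .
$$

Also $1/\lambda_q(c)\ge(1+uq)/(1+ua)$, which can be made arbitrarily close to $\Gamma(r)$ by Lemma 1(i).

**Converse: reductions.** The case $\delta=1$ is trivial, and $r=\infty$ is covered by Lemma 4. If $r=0$, fix $r'>0$ and put $n'=\lceil(\ln N)/r'\rceil$. Give the nodes $n',\dots,n$ the solution set $\mathcal X$ and merge them into one node. The argument below then gives the bound with $\Gamma(r')$, and we let $r'\to0$.

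So assume $0<r<\infty$ and $\delta<1$. Consider an $\epsilon$-private protocol in which node $n$ succeeds with probability at least $P$ on every system with $\mathcal S_n=\mathcal X$ and at least $s$ solutions. The truncation in Section 2.2 can be made with error $o(1/N)$.

**The hard systems.** For $0\le j\le N$, define a law $\mathbb P_j$ as follows. Choose a labeling $v:\mathcal X\to\{0,\dots,n-1\}$ by giving the label $0$ to a uniform $j$-set, and independent uniform labels in $\{1,\dots,n-1\}$ to all other assignments. Let $Z_1,\dots,Z_n$ be independent $p$-random sets with $p=n^{-2}$. Run the protocol of Lemma 2 on

$$
A_i=v^{-1}(i)\cup Z_i,
$$

with $\mathcal S_n=\mathcal X$, $K=\lceil4N/n\rceil$, and one fixed ordering for all nodes. Put $\pi_j=\mathbb P_j(v(\hat x)=0)$.

Let $j_0=s+\lfloor s/\sqrt n\rfloor$. For large $m$ we have $j_0+1\le N$, and we claim that

$$
\pi_j\ge(1-o(1))P-o(1/N)\qquad\text{for }j\in\{j_0,j_0+1\}.\tag{17}
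$$

By (4), an assignment with label $0$ is a solution unless it lies in $\Pi\cup\bigcup_iZ_i$. The expected number lost in this way is $O(s/n)$. By Markov's inequality, the system has at least $s$ solutions with probability $1-O(n^{-1/2})$.

Next, $|A_i|$ is stochastically dominated by $\mathrm{Bin}(N,2/n)$. By the Chernoff bound, $|A_i|\le K$ for all $i$, except with probability $ne^{-2N/(3n)}=o(1/N)$. In that case (4) shows that every solution has label $0$. This proves (17).

**The likelihood ratio of one label.** Let $\bar g_i(A)$ be the average of $g_i(\tau,A\cup Z)$ over a $p$-random set $Z$, with $\tau$ fixed. Given $v$, the transcript has density $\prod_i\bar g_i(v^{-1}(i))$. Define

$$
\Lambda'_x=\frac1{n-1}\sum_{i<n}\frac{\bar g_i(v^{-1}(i)\cup\{x\})}{\bar g_i(v^{-1}(i)\setminus\{x\})}.
$$

Each ratio lies in $[1/\gamma,\gamma]$, and $\Lambda'_x$ does not depend on $v(x)$.

For fixed $v$, the protocol has the range property as a function of $Z_1,\dots,Z_n$. By Bayes' rule,

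$$
\frac1p\,\mathbb P(x\in Z_i\mid\tau,v)=\frac{\bar g_i(v^{-1}(i)\cup\{x\})}{\bar g_i(v^{-1}(i))}.
$$

For $i<n$ this equals the $i$th ratio in $\Lambda'_x$, unless $v(x)=i$. So $\Lambda'_x$ differs by $O(1/n)$ from the quantity $\Lambda_x$ of Theorem 4.

Apply that theorem with a parameter slightly larger than $r$, and use the continuity of $\Gamma$. For every $\lambda<1/\Gamma$, we get $\mathbb P(\min_x\Lambda'_x\le\lambda\mid v)\to0$, uniformly in $v$. Since $1/\Lambda'_x\le\gamma$, it follows that, uniformly in $j$,

$$
\mathbb E_j\big(\max_x1/\Lambda'_x-\Gamma\big)_+=o(1).\tag{18}
$$

Now compare $\mathbb P_{j-1}(\,\cdot\mid v(x)\ne0)$ with $\mathbb P_j(\,\cdot\mid v(x)=0)$. The labels outside $x$ have the same law under both. For these labels together with $\tau$, the likelihood ratio of the first law to the second is exactly $\Lambda'_x$. Therefore

$$
\mathbb P_j(\hat x=x\mid v(x)=0)=\mathbb E_{j-1}\big[\mathbf 1_{\hat x=x}/\Lambda'_x\ \big|\ v(x)\ne0\big].
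$$

The conditioning events on the left and right have probabilities $j/N$ and $(N-j+1)/N$. Summing over $x$ and using (18), we obtain

$$
\pi_j=\frac{j}{N-j+1}\,\mathbb E_{j-1}\Big[\frac{\mathbf 1_{v(\hat x)\ne0}}{\Lambda'_{\hat x}}\Big]\le\frac{j}{N-j+1}\big(\Gamma(1-\pi_{j-1})+o(1)\big).\tag{19}
$$

**Conclusion.** If $\delta=0$, take $j=j_0$. Then (17) and (19) give $P\le(1+o(1))\Gamma s/N$.

If $0<\delta<1$, take $j=j_0+1$ and apply (17) to both $\pi_j$ and $\pi_{j-1}$. This gives $P\le\frac{\delta}{1-\delta}\Gamma(1-P)+o(1)$, that is,

$$
P\le\frac{\Gamma\delta}{\Gamma\delta+1-\delta}+o(1).
$$

In both cases we have the upper bound in (6). $\square$

### D. Proof of Theorem 3

**Achievability.** Fix $a\le q$ with $D(a\|q)<r$, and run Algorithm 1. The events $x\in Y_i$ are independent, with probability $\bar q=q+(q'-q)\nu/n$. As in Appendix C, $\min_xC_x\le an$ with probability $1-o(1)$. Given all the $Y_i$, the probability that $x$ is a solution is

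$$
\Big(1-\frac\nu n\cdot\frac{q'}{\bar q}\Big)^{C_x}\Big(1-\frac\nu n\cdot\frac{1-q'}{1-\bar q}\Big)^{n-C_x}=e^{-\nu\lambda_q(C_x)}+O(1/n).
$$

The success probability is thus at least $\exp\big(-\nu\frac{1+ua}{1+uq}\big)-o(1)$. Optimizing over $(a,q)$ gives $e^{-\nu/\Gamma(r)}$.

**Converse.** Let the given node be node $n$. Fix $0<\nu'<\nu$, and let $Z_1,\dots,Z_n$ be independent $p$-random sets with $p=\nu'/n$. For each $i<n$, independently draw $K_i\sim\mathrm{Bin}(N,\nu/n)$ and a uniform ordering of $\mathcal X$, and let $\phi_i$ be the corresponding padding map.

By symmetry, $\phi_i(Z_i)$ is a uniform $K_i$-set given $K_i$. It is therefore a $(\nu/n)$-random set. So the sets $\mathcal S_i=\mathcal X\setminus\phi_i(Z_i)$, together with an independent $\mathcal S_n$ of the prescribed law, form the random system of the theorem.

By the Chernoff bound, with probability $1-o(1)$ we have $|Z_i|\le K_i$ for all $i<n$. In that case every solution avoids $\bigcup_{i<n}Z_i$.

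Condition on $\mathcal S_n$ and the padding maps. By Lemma 2, Theorem 4 applies. The $Z_i$ are independent given $\tau$, and $\mathbb P(x\in Z_n\mid\tau)=p$. Hence

$$
\mathbb P\Big(\hat x\notin\bigcup_{i<n}Z_i\ \Big|\ \tau\Big)=\prod_{i<n}\big(1-\mathbb P(\hat x\in Z_i\mid\tau)\big)\le e^{-\nu'\Lambda_{\hat x}+p}.
$$

For every $\lambda<1/\Gamma(r)$, the success probability is therefore at most $e^{-\nu'\lambda}+o(1)$, uniformly over algorithms. Letting $\nu'\uparrow\nu$ and $\lambda\uparrow1/\Gamma(r)$ completes the proof. $\square$
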